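# Data Dependent Concentration Bounds for Sequential Prediction without the Logarithmic Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2005) bounded the total risk of an online algorithm in terms of its observed loss, at the price of a logarithmic penalty, and suggested that the penalty might be reduced. We give a bound on the same quantity that is valid for every algorithm and sample size. Its penalty is at worst an iterated logarithm. When the observed variation of the losses grows like any unknown power of time, the penalty disappears and the deviation is asymptotically $z_{\delta/2}$ standard errors. We prove that this constant is optimal, and that a bound which ignores the order of the losses cannot have this guarantee. We also reweight the hypotheses so that the relative entropy bound holds with no penalty in the exponent and with no growth condition.

## 1 Introduction

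An online algorithm receives examples $Z_i=(X_i,Y_i)$ one at a time. From the first $i-1$ it builds a predictor $\hat h_{i-1}$, and it then incurs the loss $\xi_i=L(\hat h_{i-1}(X_i),Y_i)\in[0,1]$. Let $p_i$ be the conditional expectation of $\xi_i$ given the past. For i.i.d. examples, this is the risk of $\hat h_{i-1}$. We wish to bound the average risk $\mu_n$, having observed the losses and their average $s_n$:

$$\mu_n=\frac1n\sum_{i=1}^n p_i,\qquad s_n=\frac1n\sum_{i=1}^n\xi_i .$$

Such bounds underlie online-to-batch conversion and progressive validation [1, 2, 3, 10].

Let $\mathrm{KL}$ be the binary relative entropy, and let $\mathrm{KL}_2^{-1}(\alpha\|t)=\sup\{\beta:\mathrm{KL}(\alpha\|\beta)\le t\}$. Zhang [17, Theorem 3] proved that, with probability at least $1-\delta$,

$$\mu_n\le \mathrm{KL}_2^{-1}\!\left(\frac{\lceil ns_n\rceil}{n}\,\Big\|\,\frac{\ln(1/\delta)+2\ln(\lceil ns_n\rceil+2)}{n}\right).\tag{1}$$

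The second logarithm pays for a union bound over the possible values of the loss.

Later work reduced this cost. Empirical Bernstein confidence sequences [4, 6] bound $\mu_n$ through the observed variance, and the best of them pay an iterated logarithm. They can be tuned in advance to one scale, as can Kato's inequality [9], but the number of standard errors grows without limit as the data move away from that scale.

Exact constants are known when the target is not random. Write $z_\beta$ for the upper $\beta$-quantile of the standard normal law. If all $p_i$ equal one constant, Martinez-Taboada and Ramdas [12] attain $z_\delta$ standard errors. If the losses are binary and $\mu_n$ is deterministic, Storopoli [15] finds the best monotone, horizon-free bound based on the number of mistakes, and its constant is $z_{\delta/2}$. He also shows that this bound can fail with probability tending to one when $\mu_n$ is random, as it is in learning.

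This paper determines the constant for random $\mu_n$. Let $s_0=0$ and $V_k=\sum_{i\le k}(\xi_i-s_{i-1})^2$. We construct an observable $U_n$ such that $\Pr[\mu_n>U_n]\le\delta$ for every process, and

$$U_n=s_n+(z_{\delta/2}+o(1))\frac{\sqrt{V_n}}{n}$$

on every path along which $V_k$ grows like a power of $k$ (Theorems 1 and 2). For i.i.d. losses, a variant has remainder $O(\ln^{3/2}n/n)$ (Theorem 3). The constant cannot be lowered, and some condition on the path is unavoidable (Theorem 4). For online-to-batch conversion, where we may choose how to average the hypotheses, we remove the penalty without any growth condition (Theorem 5).

## 2 Conditional probability inequalities with learned parameters

In this section $Z_1,Z_2,\dots$ may be arbitrarily dependent, and $\xi_i=\xi_i(Z_1,\dots,Z_i)\in[0,1]$. We write $\mathbf E_i$ for expectation given $Z_1,\dots,Z_{i-1}$. A sequence is *predictable* if its $i$-th term is determined by these variables. Put

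$$p_i=\mathbf E_i\xi_i,\qquad d_i=p_i-\xi_i,\qquad \sigma_i^2=\mathbf E_id_i^2,\qquad q_i=(\xi_i-s_{i-1})^2 .$$

Then $n(\mu_n-s_n)=\sum_i d_i$, $V_k=\sum_{i\le k}q_i$ and $\mathbf E_iq_i\ge\sigma_i^2$. The update formula for the sample variance gives

$$W_k:=\sum_{i\le k}(\xi_i-s_k)^2=\sum_{i\le k}\frac{i-1}{i}\,q_i,\qquad\text{so}\qquad 0\le V_k-W_k\le1+\ln k.\tag{2}$$

It also gives $V_n\le q_1+2W_n\le3ns_n$.

We use the following tool repeatedly.

**Lemma 1 ([17, Lemma 2]).** *For adapted real variables $\phi_i$ with $\mathbf E_ie^{\phi_i}<\infty$, and for $\ell\ge0$,*

$$\Pr\Big[\sum_{i=1}^n\big(\phi_i-\ln\mathbf E_ie^{\phi_i}\big)\ge\ell\Big]\le e^{-\ell}.$$

### 2.1 Conditional inequalities with the Gaussian constant

Our starting point is the decomposition

$$\sum_i d_i=b\sum_i a_id_i+\sum_i(1-ba_i)d_i,\tag{3}$$

where $a_i$ is a predictable guess of $V_n^{-1/2}$ and $b$ is chosen after all losses are seen. The sum $\sum_i a_id_i$ does not involve $b$, so it needs no union bound over $b$. The union bound is paid only on the last sum, which is small when the guesses are good.

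Predictable variance normalization is a known device [11, 16], which by itself controls a weighted average of the $p_i$. The correction term in (3) returns us to $\mu_n$.

Fix $n\ge2$, $\delta\in(0,1)$ and $\epsilon\in(0,1/2]$, and set

$$N=\log_2(16n),\qquad \ell=\ln\frac{2N^2}{\epsilon^2\delta}>5,\qquad z=z_{(1-\epsilon)\delta/2}>0 .$$

A *forecast* is a predictable sequence $g_1,\dots,g_n$ in which each term is either $0$ or at least $1/(16n\sqrt\ell)$. We put $a_i=g_i$ if

$$\sum_{j<i}a_j^2q_j+g_i^2+6\sqrt\ell\,\max(a_1,\dots,a_{i-1},g_i)\le1,\tag{4}$$

and $a_i=0$ otherwise. The $a_i$ are predictable. With $\bar a=\max_i a_i$, induction shows that on every path

$$\sum_{i=1}^na_i^2q_i+6\sqrt\ell\,\bar a\le1.\tag{5}$$

**Lemma 2.** $\Pr\big[\sum_ia_id_i\ge z\big]\le(1-\epsilon)\delta+2Ne^{-\ell}$.

*Proof.* We use Skorokhod's embedding [8, Chapter 14]. A mean-zero law supported in an interval of length $a$ is the law of a Brownian motion at its exit time $\tau$ from an independent random interval of length at most $a$. Moreover, $\mathbf E\tau$ is the variance of that law.

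From any starting point, the mean exit time from such an interval is at most $a^2/4$. Apply the Markov property to $\tau^k=k\int_0^\tau(\tau-r)^{k-1}dr$. Induction gives $\mathbf E\tau^k\le k!\,(a^2/4)^{k-1}\mathbf E\tau$, and hence

$$\ln\mathbf Ee^{\lambda\tau}\le\frac{\lambda\,\mathbf E\tau}{1-\lambda a^2/4}\qquad(\lambda\ge0,\ \lambda a^2<4).\tag{6}$$

In round $i$, consider this embedding for the conditional law of $a_id_i$, with $a=a_i$. After $Z_i$ is drawn, use fresh randomness to draw the stopped Brownian path conditionally on its end value being $a_id_i$. Call its duration $\tau_i$. Given all earlier rounds, this path has the law of the stopped Brownian motion. The added randomness does not change the conditional laws of the losses.

Concatenate these paths and append an independent Brownian motion. This produces a standard Brownian motion $B$ with

$$\sum_ia_id_i=B(T),\qquad T=\sum_i\tau_i .$$

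Fix a power of two $\eta\in[1/(16n),1/4]$, of which there are at most $N$, and let $\lambda=\ell/\eta$. In rounds with $\sqrt\ell\,a_i\le\eta$ we have $\lambda a_i^2\le\eta$. In these rounds, (6) and the inequality $e^{-x}\le1-(1-\eta/2)x$ on $[0,\eta]$ give

$$\ln\mathbf E_ie^{\lambda\tau_i}\le\frac{\lambda a_i^2\sigma_i^2}{1-\eta/4},\qquad \ln\mathbf E_ie^{-\lambda a_i^2q_i}\le-(1-\eta/2)\lambda a_i^2\sigma_i^2 .$$

Apply Lemma 1 twice in the enlarged filtration. Outside an event of probability $2Ne^{-\ell}$, the sums over these rounds satisfy, for every $\eta$,

$$\sum\tau_i\le\frac{\sum a_i^2\sigma_i^2}{1-\eta/4}+\eta,\qquad(1-\eta/2)\sum a_i^2\sigma_i^2\le\sum a_i^2q_i+\eta.\tag{7}$$

If $\bar a=0$, then $\sum_ia_id_i=0<z$. Otherwise take the least power of two $\eta\ge\sqrt\ell\,\bar a$. By (5), it lies in the stated range and $\sum_i a_i^2q_i\le1-3\eta$. The sums in (7) now include every round, so

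$$T\le\frac{1-2\eta}{(1-\eta/2)(1-\eta/4)}+\eta\le1 .$$

Thus $\sum_ia_id_i\le\max_{r\le1}B(r)$. By the reflection principle, this maximum reaches $z$ with probability $(1-\epsilon)\delta$. ∎

Let $\Lambda$ consist of $0$ and the numbers $2^{j\epsilon}\le n$ for $j=0,1,\dots$. Then $|\Lambda|\le N/\epsilon$. We measure the error of the forecast by

$$R(b)=\sum_{i=1}^n(1-ba_i)^2q_i .$$

The next lemma uses a standard self-normalized estimate, as in [5, 6].

**Lemma 3.** *With probability at least $1-N^2e^{-\ell}/\epsilon$, every $b\in\Lambda$ with $b\bar a\le2$ satisfies*

$$\sum_i(1-ba_i)d_i\le3\sqrt{\ell R(b)}+2\ell .$$

*Proof.* Fix $b\in\Lambda$ and a power of two $\lambda\in[1/(16n),1/2]$. There are at most $N^2/\epsilon$ such pairs. Let $c_i=\max(1-ba_i,-1)$ and $y_i=\lambda c_i(s_{i-1}-\xi_i)$.

Since $|y_i|\le1/2$, we have $e^{y_i-y_i^2}\le1+y_i$, so $\ln\mathbf E_ie^{y_i-y_i^2}\le\mathbf E_iy_i$. Also $y_i-\mathbf E_iy_i=\lambda c_id_i$. By Lemma 1, with the stated probability all pairs satisfy

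$$\sum_ic_id_i\le\lambda\sum_ic_i^2q_i+\ell/\lambda .$$

If $b\bar a\le2$, then $c_i=1-ba_i$ for all $i$, and $R(b)\le n$. Take the largest power of two $\lambda\le\min(1/2,\sqrt{\ell/R(b)})$, which lies in the allowed range. Then $\lambda R(b)\le\sqrt{\ell R(b)}$ and $\ell/\lambda\le\max(2\ell,2\sqrt{\ell R(b)})$. ∎

**Theorem 1.** *For any forecast, define*

$$U_n=s_n+\frac1n\min_{b\in\Lambda,\ b\bar a\le2}\Big\{zb+3\sqrt{\ell R(b)}+2\ell\Big\}.$$

*Then $\Pr[\mu_n>U_n]\le\delta$ for every adapted sequence $\xi_i\in[0,1]$.*

*Proof.* Insert Lemmas 2 and 3 into (3). The failure probability is at most $(1-\epsilon)\delta+(2N+N^2/\epsilon)e^{-\ell}\le\delta$. ∎

Thus the bound is valid whether or not the forecast is accurate. Accuracy affects only its size. Our first forecast extrapolates geometrically from two early values of the variation. With $m=\lfloor n/N\rfloor$ and $m'=\lfloor n/N^2\rfloor$, let

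$$g_i=0\quad(i\le m),\qquad g_i=g:=\frac{\sqrt{V_{m'}+1}}{V_m+1}\quad(i>m).\tag{8}$$

**Theorem 2.** *Use the forecast (8) with $\epsilon=1/N$, so that $\ell=\ln(2/\delta)+4\ln\log_2(16n)$. On every path,*

$$U_n\le s_n+\frac{3\sqrt{\ell V_n}+2\ell}{n}.$$

*Now fix $\delta$, and consider any infinite path on which*

$$V_k=ck^\gamma\big(1+o(1/\ln\ln k)\big)\tag{9}$$

*for some $c,\gamma>0$, which may depend on the path. On this path, as $n\to\infty$,*

$$U_n=s_n+(z_{\delta/2}+o(1))\frac{\sqrt{V_n}}{n}.$$

*Proof.* The first claim is the choice $b=0$.

For the second, note that $\ell\asymp\ln\ln n$ and $nm'/m^2=1+O(N^2/n)$. Hence (9) gives

$$g\sqrt{V_n}=1+o(1/\ell),\qquad V_m=O(N^{-\gamma}V_n)=o(V_n/\ell).$$

Uniformly in $i>m$, the left side of (4) is at most

$$g^2(V_{i-1}+1)+6g\sqrt\ell=V_{i-1}/V_n+o(1/\ell).$$

So (4) can fail only when $V_{i-1}\ge(1-o(1/\ell))V_n$. The $q_i$ of all such rounds therefore sum to $o(V_n/\ell)$.

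Let $b$ be the largest point of $\Lambda$ not exceeding $1/g$. For large $n$ we have $0\le1-bg\le\epsilon$. Thus $b\bar a\le1$, and

$$R(b)\le V_m+\epsilon^2V_n+o(V_n/\ell)=o(V_n/\ell).$$

Since $z\to z_{\delta/2}$ and $\ell=o(\sqrt{V_n})$, this proves the upper estimate.

Conversely, (5) and the triangle inequality give $\sqrt{R(b)}\ge\sqrt{V_n}-b$ for every $b$. As $z\le\sqrt{2\ell}$, it follows that $n(U_n-s_n)\ge z\sqrt{V_n}$. ∎

When the variation grows linearly, revising the forecast in every round gives a small explicit remainder. Let

$$g_i=\frac{\sqrt{i/n}}{\sqrt{V_{i-1}}+14\sqrt\ell}.\tag{10}$$

This is a forecast, since $g_i\ge1/(15\sqrt{n\ell})$.

**Theorem 3.** *Use the forecast (10) with $\epsilon=1/n$, so that $\ell=O(\ln(n/\delta))$. Suppose that, for some $\sigma\in[0,1]$,*

$$|\sqrt{V_k}-\sigma\sqrt k|\le3\sqrt\ell\qquad\text{for all }k\le n.\tag{11}$$

*Then*

$$U_n\le s_n+\frac{z_{\delta/2}\,\sigma}{\sqrt n}+\frac{60\,\ell\sqrt{\ln(n+1)}}{n}.$$

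*If the losses are i.i.d. with variance $\sigma^2$, then (11) holds with probability at least $1-\delta/n$.*

*Proof.* Let $D_i$ be the denominator in (10). By (11),

$$\sigma\sqrt i+10\sqrt\ell\le D_i\le\sigma\sqrt i+17\sqrt\ell .$$

Put $H=\sigma\sqrt n+10\sqrt\ell$. Then $g_i\le1/H$ and $\sqrt{V_n+1}\le H-6\sqrt\ell$. The left side of (4) is at most $(V_n+1)/H^2+6\sqrt\ell/H\le1$, so $a_i=g_i$ in every round.

Next, $0\le1-\sigma\sqrt n\,a_i\le17\sqrt\ell/D_i$ and $D_i^2\ge1+V_i$. Therefore

$$R(\sigma\sqrt n)\le17^2\ell\sum_i\frac{q_i}{1+V_i}\le17^2\ell\ln(n+1).$$

Let $b$ be the largest point of $\Lambda$ not exceeding $\sigma\sqrt n$. Then $b\bar a\le1$ and $\sigma\sqrt n-b\le1$. By (5), $\sqrt{R(b)}\le\sqrt{R(\sigma\sqrt n)}+1$.

The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $z-z_{\delta/2}\le\sqrt{\pi/2}/(n-1)\le2/\sqrt n$. Altogether,

$$n(U_n-s_n)\le z_{\delta/2}\sigma\sqrt n+2+51\ell\sqrt{\ln(n+1)}+3\sqrt\ell+2\ell,$$

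which implies the stated bound.

For i.i.d. variables in $[0,1]$ and $k\ge2$, Maurer and Pontil [13, Theorem 10] show that $|\sqrt{W_k}-\sigma\sqrt{k-1}|\le\sqrt{2\ell}$ with probability at least $1-2e^{-\ell}$. For $k=1$ this is trivial. These inequalities, together with (2) and $1+\ln n\le\ell$, imply (11). The total failure probability is at most $2ne^{-\ell}\le\delta/n$. ∎

*Remark 1.* The lower-order constants are large and have not been optimized, so (1) can be smaller at moderate $n$. It is nevertheless possible to improve on (1) without ever exceeding it. The weights in Zhang's union bound sum to $\pi^2/6-1<0.65$. The minimum of (1) and of $U_n$ computed at level $0.35\delta$ is therefore valid at level $\delta$. Under (9), its deviation is asymptotically at most $z_{0.175\delta}$ standard errors.

### 2.2 Lower bounds

Call a sequence of measurable functions $F_n:[0,1]^n\to\mathbb R$ *valid* if

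$$\Pr[n(\mu_n-s_n)>F_n(\xi_1,\dots,\xi_n)]\le\delta$$

for every $n$ and every adapted sequence in $[0,1]$. Let $\bar\Phi$ be the standard normal tail function.

Both proofs below let the process secure a lead and then make its remaining losses predictable. This device appears in [15] for bounds based on the count. In part (a) we arrange that the law of the whole observed sequence is unchanged, so the conclusion applies to every bound.

**Theorem 4.** *Let $(F_n)$ be valid.*

*(a) Let $\zeta_1,\zeta_2,\dots\in[0,1]$ be independent, with $v_n=\sum_{i\le n}\mathrm{Var}\,\zeta_i\to\infty$. For $0<c<z_{\delta/2}$,*

$$\liminf_{n\to\infty}\Pr\big[F_n(\zeta_1,\dots,\zeta_n)>c\sqrt{v_n}\big]\ge2\bar\Phi(c)-\delta>0 .$$

*(b) For every $c>0$ there is a $\beta\in(0,1/2)$ such that the following holds for infinitely many $n$. Each integer $k\in[\beta n/2,2\beta n]$ is the sum of some $x\in\{0,1\}^n$ with $F_n(x)>c\sqrt k$.*

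*Proof.* (a) Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$, and put $Z_i=(\zeta_i,\zeta'_{i+1})$. Let $\nu$ be the first $k$ with $\sum_{i\le k}(\mathbf E\zeta_i-\zeta_i)>c\sqrt{v_n}$. Define $\xi_i=\zeta_i$ for $i\le\nu$ and $\xi_i=\zeta_i'$ for $i>\nu$.

Since $\nu$ is a stopping time for $(\zeta_i)$, the sequence $(\xi_i)$ has the same law as $(\zeta_i)$. After time $\nu$, however, each loss is known one round ahead, so $d_i=0$. On $\{\nu\le n\}$ we thus have $n(\mu_n-s_n)>c\sqrt{v_n}$. Validity gives

$$\delta\ge\Pr[\nu\le n]-\Pr[F_n>c\sqrt{v_n}].$$

The summands are bounded and $v_n\to\infty$, so Lindeberg's condition holds. The invariance principle [14] and reflection give $\Pr[\nu\le n]\to2\bar\Phi(c)$.

(b) Suppose the claim fails for some $c$. Fix $J$ and let $\beta_j=2^{-j}$ for $3\le j\le J$. For all large $n$ there are then integers $k_j\in[\beta_jn/2,2\beta_jn]$ such that $F_n\le c\sqrt{k_j}$ on all binary sequences with sum $k_j$.

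Generate the losses by fair coin tosses. At the times $n_j=\lfloor\beta_jn/2\rfloor$, check whether $\sum_{i\le n_j}d_i>c\sqrt{2\beta_jn}$. At the first success, continue with predetermined zeros and ones that bring the total to $k_j$. This is possible because $n_j\le k_j\le n-n_j$, and the bound $F_n$ then fails.

As $n\to\infty$, the probability of a success tends to

$$\Pr\big[B(\beta_j/2)>4c\sqrt{\beta_j/2}\ \text{ for some }3\le j\le J\big].$$

For each $j\ge3$ the event shown has probability $\bar\Phi(4c)$, so infinitely many of them occur with positive probability. By Blumenthal's zero-one law, that probability is one. For large $J$ the displayed probability therefore exceeds $\delta$, a contradiction. ∎

*Remark 2.* Take the $\zeta_i$ to be nondegenerate and i.i.d., or Bernoulli with means $i^{\gamma-1}$ for $0<\gamma<1$. By (2), Chernoff bounds and the Borel–Cantelli lemma, (9) holds and $V_n/v_n\to1$ almost surely. Part (a) therefore shows that the constant in Theorem 2 is optimal for every $\gamma\in(0,1]$.

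Part (b) shows that no valid bound stays within a fixed number of standard errors on all paths. If $F_n$ ignores the order of the losses, then for each $c$ it exceeds $c\sqrt{ns_n}$ even on some i.i.d. Bernoulli sequence, with probability tending to one along a subsequence.

The processes in the proof can be produced by a learner on i.i.d. data. Take $X_i$ uniform on $[0,1]$, $Y_i=0$ and the absolute loss, and let $\hat h_{i-1}$ compute the desired loss from $X_1,\dots,X_i$.

### 2.3 A conditional Hoeffding inequality for weighted averages

The obstruction in Theorem 4(b) is specific to the uniform average. We now avoid it by giving more weight to rounds in which the running loss is low.

Fix $t>0$, and write $u(x)=\mathrm{KL}_2^{-1}(x\|t)$ for $0<x<1$. This function is smooth and increasing. Let $\alpha_0$ solve $\alpha_0+u(\alpha_0)=1$. Define

$$\rho(x)=\int_x^{u(x)}\frac{dr}{r(1-r)}\quad(0<x\le\alpha_0),\qquad\rho(x)=\rho(\alpha_0)\quad(x>\alpha_0).$$

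For $x\le\alpha_0$, this is the optimal Chernoff parameter when the average loss is $x$. We evaluate it at the running average:

$$K_i=1+\sum_{j\le i}\xi_j,\qquad x_i=\frac{K_{i-1}}{i},\qquad\rho_i=\rho(x_i).$$

Finally, put

$$\hat\alpha=\frac{K_n+\ln K_n}{n},\qquad G(\rho,p)=-\ln\big(1-(1-e^{-\rho})p\big).$$

**Lemma 4.** *Let $0<x\le\alpha_0$, $u=u(x)$ and $\rho=\rho(x)$. Then $\partial_\rho G(\rho,u)=x$ and $G(\rho,u)-\rho x=t$. Moreover, using the left derivative at $\alpha_0$,*

$$0\le-x\rho'(x)\le\sqrt{2t/u}\le\rho .$$

*Proof.* The two identities follow by substituting $e^{\rho}=u(1-x)/(x(1-u))$.

Differentiating $\mathrm{KL}(x\|u)=t$ gives $u'=\rho u(1-u)/(u-x)$, and so

$$-\rho'(x)=\frac1{x(1-x)}-\frac{\rho}{u-x}.$$

The last fraction is the mean of $1/r+1/(1-r)$ over $[x,u]\subseteq[x,1-x]$. It lies between $1/u+1/(1-x)$ and $1/(x(1-x))$. Hence $0\le-x\rho'(x)\le(u-x)/u$.

Now write $t=\int_x^u\frac{r-x}{r(1-r)}dr$. Since $r(1-r)\le u$, we get $t\ge(u-x)^2/(2u)$, which is the middle inequality. With $I(r)=\int_x^r\frac{dy}{y(1-y)}$ we also have $r-x\le uI(r)$. Thus $t\le u\int I\,dI=u\rho^2/2$. ∎

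The next lemma is deterministic. It says that the running parameters do as well as the best parameter for the slightly increased loss $\hat\alpha$. The proof uses a potential in the style of follow-the-leader analyses [7].

**Lemma 5.** *If $\hat\alpha\le\alpha_0$ and $\hat u=u(\hat\alpha)$, then*

$$\sum_{i=1}^n\big(G(\rho_i,\hat u)-\rho_i\xi_i\big)\ge nt .$$

*Proof.* Write $\alpha=\hat\alpha$, $\hat\rho=\rho(\alpha)$ and $f=-\rho'\ge0$. Note that $f=0$ beyond $\alpha_0$. Let $\kappa(y)=\hat u/u(y)$ for $y\le\alpha$, and $\kappa(y)=1$ for $y>\alpha$. Then $\kappa\ge1$. Lemma 4, applied at $y$ and at $\alpha$, gives

$$yf(y)\le\hat\rho\sqrt{\kappa(y)}.\tag{12}$$

All integrals below are oriented. Put $\psi(y)=\partial_\rho G(\rho(y),\hat u)$. The gain of $\rho_i$ over $\hat\rho$ in round $i$ is

$$e_i:=\big(G(\rho_i,\hat u)-\rho_i\xi_i\big)-\big(G(\hat\rho,\hat u)-\hat\rho\xi_i\big)=\int_{x_i}^{\alpha}f(y)\big(\psi(y)-\xi_i\big)dy .$$

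The ratio $\partial_\rho G(\rho,p)/p$ increases with $p$, and $\partial_\rho G(\rho(y),u(y))=y$ for $y\le\alpha_0$. Hence $\psi(y)\ge y\kappa(y)$ for $y\le\alpha$, while $\psi(y)\le y=y\kappa(y)$ for $\alpha\le y\le\alpha_0$. Whichever side of $\alpha$ contains $x_i$, we obtain

$$e_i\ge\int_{x_i}^\alpha f(y)\big(y\kappa(y)-\xi_i\big)dy.\tag{13}$$

Define the potential

$$\Psi_i=\sup_{x>0}\int_x^\alpha f(y)\kappa(y)(iy-K_i)\,dy .$$

Then $\Psi_n\ge0$ and $\Psi_0=\int_\alpha^\infty f\le\hat\rho$. For $i\ge1$, the supremum is attained at $x_i'=K_i/i=x_i+\xi_i/i$. Bounding $\Psi_{i-1}$ from below by the choice $x=x_i$ gives

$$\Psi_i-\Psi_{i-1}\le\int_{x_i}^\alpha f(y)\kappa(y)(y-\xi_i)\,dy+\int_{x_i}^{x_i'}f(y)\kappa(y)(K_i-iy)\,dy .$$

Subtract (13). The function $f\cdot(\kappa-1)$ is nonnegative and vanishes beyond $\alpha$, so its integral from $x_i$ to $\alpha$ is at least its integral over $[x_i,x_i']$. This yields

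$$\Psi_i-\Psi_{i-1}-e_i\le\int_{x_i}^{x_i'}f(y)\big[\kappa(y)(K_i-iy)-\xi_i(\kappa(y)-1)\big]dy .$$

Substitute $y=x_i+v\xi_i/i$ with $v\in[0,1]$. The bracket becomes $\xi_i(1-\kappa(y)v)$. By (12) and $y\ge K_{i-1}/i$,

$$\Psi_i-\Psi_{i-1}-e_i\le\frac{\hat\rho\,\xi_i^2}{K_{i-1}}\int_0^1\sup_{\kappa\ge1}\sqrt\kappa\,(1-\kappa v)_+\,dv .$$

The supremum equals $\frac23(3v)^{-1/2}$ for $v\le1/3$ and $1-v$ for $v\ge1/3$. Its integral is $4/9+2/9=2/3$. Since $\frac23r\le\ln(1+r)$ on $[0,1]$, the right side is at most $\hat\rho\ln(K_i/K_{i-1})$.

Summing over $i$ gives $\sum_ie_i\ge-\hat\rho(1+\ln K_n)$. Therefore

$$\sum_i\big(G(\rho_i,\hat u)-\rho_i\xi_i\big)\ge nG(\hat\rho,\hat u)-\hat\rho(K_n+\ln K_n)=n\big(G(\hat\rho,\hat u)-\hat\rho\alpha\big)=nt.\qquad∎$$

**Theorem 5.** *When $\hat\alpha\le\alpha_0$, let $w_1,\dots,w_n$ be the probability vector with*

$$w_i\propto\frac{1-e^{-\rho_i}}{1-(1-e^{-\rho_i})\hat u}.$$

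*Then every adapted sequence $\xi_i\in[0,1]$ satisfies*

$$\Pr\left[\hat\alpha\le\alpha_0,\quad\sum_{i=1}^nw_ip_i\ge\mathrm{KL}_2^{-1}\Big(s_n+\frac{1+\ln(1+ns_n)}{n}\,\Big\|\,t\Big)\right]\le e^{-nt}.$$

*The condition $\hat\alpha\le\alpha_0$ holds whenever the displayed bound is at most $1/2$.*

*Proof.* The function $G(\rho_i,\cdot)$ is convex, and $w_i$ is proportional to its derivative at $\hat u$. On the stated event we have $\sum_iw_i(p_i-\hat u)\ge0$, so $\sum_iG(\rho_i,p_i)\ge\sum_iG(\rho_i,\hat u)$. Lemma 5 then gives

$$\sum_i\big(G(\rho_i,p_i)-\rho_i\xi_i\big)\ge nt .$$

Each $\rho_i$ is predictable, so convexity of the exponential gives $\ln\mathbf E_ie^{-\rho_i\xi_i}\le-G(\rho_i,p_i)$. Lemma 1 with $\phi_i=-\rho_i\xi_i$ bounds the probability by $e^{-nt}$.

Finally, $u(\hat\alpha)\le1/2$ implies $\hat\alpha+u(\hat\alpha)\le1$, and hence $\hat\alpha\le\alpha_0$. ∎

This is the bound that [17, Theorem 2] gives for a loss threshold fixed in advance, but with the threshold read from the data. Suppose the confidence is fixed, the total loss $S$ is large, and $S/n$ stays below $1/2$. The penalty in (1) then adds order $\sqrt{S\ln S}$ to the bound on the total risk, and an iterated logarithm adds order $\sqrt{S\ln\ln S}$. In Theorem 5, data dependence adds only $O(\ln S)$.

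## 3 Generalization Bounds for Online Algorithms

From now on the examples are drawn independently from one distribution.

### 3.1 Classification

Consider the zero-one loss. Let $\mathrm{err}(h)$ be the error probability of $h$, and let $\hat M_k$ be the number of mistakes in the first $k$ rounds.

**Theorem 6.** *The following hold for every online classification algorithm.*

*(a) Let $U_n$ be as in Theorem 2. With probability at least $1-\delta$, we have $\frac1n\sum_i\mathrm{err}(\hat h_{i-1})\le U_n$. On any path with $\hat M_k=ck^\gamma(1+o(1/\ln\ln k))$, where $c,\gamma>0$ and $\lim\hat M_k/k<1$,*

$$U_n=s_n+(z_{\delta/2}+o(1))\sqrt{s_n(1-s_n)/n}.$$

*(b) Let $M=\hat M_n+1+\ln(\hat M_n+1)$ and*

$$\bar u=\frac{M+\sqrt{2M\ln(1/\delta)}+2\ln(1/\delta)}{n}.$$

*Take the weights of Theorem 5 with $t=\ln(1/\delta)/n$. With probability at least $1-\delta$, either $\bar u>1/2$, or the randomized classifier that uses $\hat h_{i-1}$ with probability $w_i$ has error at most $\bar u$.*

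*Proof.* By (2), $V_k=\hat M_k(1-\hat M_k/k)+O(\ln k)$. So (9) holds on the paths in (a), and Theorems 1 and 2 apply.

For (b), the inequality $(u-x)^2\le2ut$ from the proof of Lemma 4 holds for all $x\in(0,1)$. It gives $u(x)\le x+\sqrt{2xt}+2t$. Now apply Theorem 5. ∎

On the paths in (a), the bound (1) has the multiplier $(2+o(1))\sqrt{\gamma\ln n}$ in place of $z_{\delta/2}$.

Since $\bar u$ increases with $\hat M_n$, any sample-dependent mistake bound may be inserted in (b), including the perceptron margin bound used in [17]. To choose among $J$ algorithms by their observed mistakes, replace $\delta$ by $\delta/J$.

### 3.2 Regression

Consider the squared loss, with labels and predictions in $[0,1]$. Here the variance of the loss can be much smaller than $s_n(1-s_n)$, and $U_n$ adapts to it.

**Theorem 7.** *Let $U_n$ be as in Theorem 2. For every algorithm, the average risk is at most $U_n$ with probability at least $1-\delta$. Suppose that almost surely*

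$$\mathbf E_X|\hat h_k(X)-h_\infty(X)|=o(1/\ln\ln k),$$

*for a possibly random $h_\infty$ whose loss on a fresh example has variance $\sigma^2>0$. Then almost surely*

$$U_n=s_n+(z_{\delta/2}+o(1))\,\sigma/\sqrt n .$$

*Proof.* The loss and its square are Lipschitz in the prediction. Hence $p_k$ converges at the rate $o(1/\ln\ln k)$, and $\sigma_k^2$ converges to $\sigma^2$ at the same rate. Averaging over $k$ preserves this rate.

By Azuma's inequality and the Borel–Cantelli lemma, both $s_k-\mu_k$ and $k^{-1}\sum_{i\le k}(q_i-\mathbf E_iq_i)$ are almost surely $O(\sqrt{\ln k/k})$. Since $\mathbf E_iq_i=\sigma_i^2+(p_i-s_{i-1})^2$, condition (9) holds with $c=\sigma^2$ and $\gamma=1$. Apply Theorems 1 and 2. ∎

## 4 Conclusion

The logarithmic penalty in (1) can be avoided by learning the scale of the losses as they arrive. For the average risk, this gives a bound that is always valid and that attains the optimal constant $z_{\delta/2}$ when the observed variation grows like a power. Compared with testing one fixed predictor, an arbitrary learner thus costs a factor of two in $\delta$, to first order. No bound on the uniform average can keep a fixed constant on all paths. For a suitably weighted average, the relative entropy bound holds without any growth condition whenever it is at most $1/2$, after adding $1+\ln(1+ns_n)$ to the observed total loss.
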